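# The Limits of Locally Adjustable Graph Algorithms: Local Search, General Utility, and an Exponential Gap Between Central and Local Edge Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a locally adjustable graph algorithm, each node repeatedly updates its state from a count over its neighbors. Such algorithms underlie accurate protocols for local edge differential privacy (LEDP). For core numbers, low out-degree orderings and densest subgraphs, local protocols now come within polylogarithmic factors of a trusted curator. We show that this fails for the simplest local search problem, and we determine the error that is possible in general.

A cut is $\alpha$-locally optimal if no node can increase its weight by more than $\alpha$ by switching sides. A trusted curator achieves $\alpha=O(\log n/\varepsilon)$. We prove that, for $\varepsilon$ below an absolute constant, every $\varepsilon$-LEDP protocol needs $\alpha=\Omega(\sqrt d/\varepsilon)$ on integer-weighted graphs in which each node has at most $d$ neighbors. The number of rounds is unrestricted. The hard graphs have $O(d^2)$ nodes, so the gap is $n^{1/4}$ against $\log n$.

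Conversely, every $K$-phase locally adjustable algorithm can be run under $\varepsilon$-LEDP with all counts accurate to $O(\sqrt d\log^{3/2}(nK)/\varepsilon)$. Hence $\widetilde\Theta(\sqrt d/\varepsilon)$ is both the optimal general utility guarantee and the optimal local error for locally optimal cuts.

## 1 Introduction

Dhulipala, Liu, Raskhodnikova, Shi, Shun and Yu [DLR+22] observed that many parallel, distributed and dynamic graph algorithms access their input in only one way: a node counts the neighbors whose state satisfies some condition. They called these algorithms *locally adjustable* and made them private by adding noise to every count. The noise grows linearly with the number of phases. They asked whether this dependence can be avoided, and whether the framework has a general utility guarantee.

Later work gave reason for optimism. Peeling can take $n$ phases, yet it can be run in the local model with error $O(\log n/\varepsilon)$ [DHL+25]. The logarithm is needed even with a trusted curator [HSZ24]. One might therefore expect a general principle: if each node can check its own part of a solution, and local adjustments converge to a solution, then a trusted curator is of little help.

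The natural test of this principle is local search. Divide the nodes into two groups, where edge weights measure conflict. A node is content if its conflict within its own group exceeds its conflict with the other group by at most $\alpha$. Letting discontented nodes switch sides one at a time is a locally adjustable algorithm, and it always terminates. A trusted curator can make every node content with $\alpha=O(\log n/\varepsilon)$.

We show that without the curator, $\alpha$ must be polynomially large. The bound holds for all protocols, whether or not they resemble local search. We also give a matching utility theorem for all locally adjustable algorithms in the local model. Together these results answer both questions of [DLR+22] for weighted graphs in that model, up to logarithmic factors.

**Outline.** Section 2 gives definitions. Section 3 states the results and explains the ideas. Section 4 constructs planted instances, called locks, that local protocols cannot solve. Section 5 assembles the locks into a local search instance. Section 6 proves the general utility theorem.

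**Related Works.**

*Local edge privacy.* Polylogarithmic additive error is known in the local model for core numbers, low out-degree orderings and densest subgraphs [DLR+22, DHL+25, DKLV25]. The lower bounds of [HSZ24] either hold in the central model too or restrict the protocol. Polynomial separations between the central and interactive local models are known for subgraph counts [ELRS23, CP26], which aggregate contributions from many nodes. We know of no earlier such separation for a problem whose solutions each node can check with one count.

*Private equilibria.* Kearns et al. [KPRU14] compute correlated equilibria of large games privately, and Rogers and Roth [RR14] privatize best-response dynamics in congestion games. Both use a trusted mediator and joint differential privacy.

*Non-private local search.* Finding a locally optimal cut is PLS-complete [SY91]. Local search has also been studied in communication complexity [BDN19] and in distributed computing [BBD+25]. These results do not imply ours. We allow unlimited computation and communication, and on our instances local search with tolerance $\alpha$ ends after polynomially many steps.

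## 2 Preliminaries

### 2.1 Graph Definitions

A graph has node set $[n]$ and symmetric weights $w_{uv}\in\mathbb Z_{\ge0}$, with $w_{vv}=0$. A weight can be read as a number of parallel edges. Node $v$ holds the vector $w_v=(w_{vu})_u$. Its *degree* is its number of neighbors, that is, of nonzero entries of $w_v$.

**Definition 2.1 (Locally Optimal Cut).** The *gain* of $v$ in a cut $\sigma\in\{\pm1\}^n$ is $\sum_u w_{uv}\sigma_u\sigma_v$. This is the increase in the weight of the cut when $v$ switches sides. The cut is *$\alpha$-locally optimal* if every gain is at most $\alpha$.

### 2.2 Central and Local Edge Differential Privacy

Two graphs are *edge-neighboring* if one weight differs by 1 and all others agree. An algorithm is *$\varepsilon$-edge DP* if the probability of any set of outputs changes by a factor of at most $e^\varepsilon$ between edge-neighboring graphs. For graphs at $\ell_1$ distance $D$, the factor is at most $e^{\varepsilon D}$ (*group privacy*).

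**Definition 2.2 (LEDP [DLR+22, ELRS23]).** In a *protocol*, the nodes and an untrusted curator write finite strings on a public board. The board determines who writes next, when to halt, and the output. A node's message depends on the board, its own weights and its private coins, which it may reuse. The protocol halts with probability one. It is *$\varepsilon$-LEDP* if the final board, called the transcript, is $\varepsilon$-edge DP.

Simultaneous messages can be written one at a time, so this covers protocols organized in rounds. Private coins are independent, so the probability that the transcript begins with $\pi$ has the form

$$f_0(\pi)\prod_v f_v(\pi,w_v),\tag{1}$$

and each message changes only the factor of its author.

### 2.3 Locally Adjustable Algorithms

We use a slight generalization of the local-model definition in [DLR+22].

**Definition 2.3.** In each phase of a *locally adjustable algorithm*, the public history determines a vector $q\in[-1,1]^n$ for each node $v$. The node publishes a new state, computed from the history and the *count* $\langle w_v,q\rangle$. In an *$\alpha$-perturbed execution*, each count is replaced by a number within $\alpha$ of it.

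A stopping test counts as one more phase. For $K$ phases, the framework of [DLR+22] yields an $O(K\log(nK)/\varepsilon)$-perturbed execution with high probability.

### 2.4 Tools and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute values of all entries. The distribution $\mathrm{Geom}(\eta)$ gives each integer $i$ probability proportional to $e^{-\eta|i|}$.

**Fact 2.4 ([Ver18, Theorem 4.4.5]).** There is a constant $C_0\ge1$ such that a $P\times N$ matrix with $P\ge N$ and independent mean-zero entries in $[-2,2]$ has norm at most $C_0\sqrt P$ with probability at least $1-e^{-P}$.

**Fact 2.5 ([Tal95]).** A convex 1-Lipschitz function of independent uniform signs exceeds its median by $t$ or more with probability at most $4e^{-t^2/16}$.

**Fact 2.6 ([Spi96]).** For some constant $\delta_0>0$, there are binary codes with $\ell$ message bits, length $O(\ell)$ and relative distance $\delta_0$ that are encoded by circuits with $O(\ell)$ gates of fan-in two.

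## 3 Our Contributions and Technical Overview

Our main result is the following.

**Theorem 3.1 ($\varepsilon$-LEDP Lower Bound).** There are constants $c,C,\varepsilon_0>0$ with the following property. Let $d\ge C$, $n\ge Cd^2$ and $0<\varepsilon\le\varepsilon_0$. For every $\varepsilon$-LEDP protocol there is an $n$-node graph, with degrees at most $d$ and weights at most $d^C/\varepsilon$, on which the protocol outputs a $(c\sqrt d/\varepsilon)$-locally optimal cut with probability at most $e^{-cd^2}$.

In the central model, the exponential mechanism [MT07] does exponentially better.

**Proposition 3.2 ($\varepsilon$-Edge DP Locally Optimal Cut).** There is an $\varepsilon$-edge DP algorithm that outputs a $(2\ln n/\varepsilon)$-locally optimal cut with probability at least $1-1/n$.

*Proof.* Sample $\sigma$ with probability proportional to $e^{\varepsilon\cdot\mathrm{cut}(\sigma)}$. Adding an edge multiplies both the numerator and the normalizer by factors in $[1,e^\varepsilon]$, which gives privacy. Switching $v$ maps the cuts where $v$ has gain above $\alpha$ injectively to cuts that are at least $e^{\varepsilon\alpha}$ times as likely. So $v$ has such a gain with probability at most $e^{-\varepsilon\alpha}$. Take a union bound over $v$. ∎

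The lower bound is matched by a general transformation.

**Theorem 3.3 (General Utility).** Let $n\ge3$, $1\le d\le n$ and $0<\varepsilon\le1$. For every $K$-phase locally adjustable algorithm there is an $\varepsilon$-LEDP protocol that, on graphs with degrees at most $d$, produces an $O(\sqrt d\log^{3/2}(nK)/\varepsilon)$-perturbed execution with probability at least $1-1/n$.

**Corollary 3.4 ($\varepsilon$-LEDP Locally Optimal Cut).** Under the same conditions, and for arbitrarily large weights, an $\varepsilon$-LEDP protocol finds an $O(\sqrt d\log^{3/2}n/\varepsilon)$-locally optimal cut with probability at least $1-1/n$.

Local search takes $\mathrm{poly}(d)$ phases on the graphs of Theorem 3.1. So no general transformation improves on Theorem 3.3 by more than logarithmic factors.

The upper bounds apply to unweighted graphs as a special case. The lower bound uses both weights and pure privacy. We do not know whether it extends to unweighted graphs or to $(\varepsilon,\delta)$-privacy.

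**The obstacle.** We want every approximate local optimum to reveal a secret. By Proposition 3.2, any such secret can be released with central privacy, so a reconstruction or packing argument alone cannot work. Moreover, local search finds the secret, and each of its steps can be carried out with local privacy. The hardness has to come from asking the same nodes many questions, and from ruling out every shortcut.

**Locks and a guide.** Our graph has $N=\Theta(d)$ *locks*, each with a random key of $\Theta(N)$ bits. A lock is a quadratic form that rewards its key. It is split among a constant number of parties, each of which sees only a weak signal. The parties can check a proposed key, but they cannot find it privately.

One more component, the *guide*, encodes all the keys in a single matrix. It can afford to reveal any one key, but not all of them.

We connect these parts so that, whenever a lock is closed, improving moves fetch a missing key from the guide and open its lock. Every move must gain $\Omega(\sqrt N/\varepsilon)$, while a lock pays only $O(N^{3/2}/\varepsilon)$. We can therefore spend only $O(N)$ moves per lock. In addition, the noise in a lock is stronger than its signal on individual variables, which would create spurious local optima. We attach the variables to a common amplitude by quadratic springs, so that only their average matters.

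**Earlier ideas used.** The product form (1) is the basis of lower bounds in information complexity and two-party privacy [BJKS04, MMP+10]. As in [BGM+16], we analyze one party's signal at a time. Our code follows the hashing construction of [IKOS08], and our product theorem follows the argument for fair decision trees [Sha03]. Section 5 uses the conflict graph of [FGL+96], weight hierarchies as in [SY91], Hadamard queries as in [DY08], and packing [HT10].

Theorem 3.3 runs private multiplicative weights [HR10] at each node, and its $(\varepsilon,\delta)$ analogue follows from that work. We obtain pure privacy from a smooth form of the sparse vector technique [DNR+09], combined with dummy edges. Other conversions to pure privacy appear in [LWMW25, CP26].

## 4 Locks That Local Protocols Cannot Open

Fix $m=10^6$ and $\gamma=1/(8m)$. Let $r\ge100$ be a constant power of 4, chosen in Lemma 4.4. Let $\ell$ be a power of 4 that is large compared with all constants. Set

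$$N=r\ell,\qquad k=\ell\ln2 .$$

A *key* is a string in $\{0,1\}^\ell$, so there are $e^k$ keys.

### 4.1 Detailed Construction

**Lemma 4.1.** There is a map $x:\{0,1\}^\ell\to\{\pm1\}^N$, computed by a circuit with $O(N)$ gates of fan-in two, such that:

- (a) $|\langle x(s),x(s')\rangle|\le N/2$ for all $s\ne s'$;
- (b) for every unit vector $u$, fewer than $r$ keys satisfy $|\langle u,x(s)\rangle|>4\sqrt\ell$.

*Proof.* Choose a constant $D$ with $r^2(1-\delta_0)^De^{r/4}\le1$. Encode $s$ using Fact 2.6. Independently for each $j$, sample $D$ positions of the encoding with replacement, and let $x_j$ be a uniformly random $\pm1$-valued function of those bits. Two distinct keys agree on all $D$ positions with probability at most $(1-\delta_0)^D$.

Thus $x_j(s)x_j(s')$ has mean in $[0,1/4]$. By Hoeffding's inequality, (a) fails with probability at most $4^\ell\cdot2e^{-N/32}=o(1)$.

For (b), fix distinct keys $s_1,\dots,s_r$ and signs $c_1,\dots,c_r$, and let $Y_j=\sum_ic_ix_j(s_i)$. If the sampled positions distinguish all $r$ keys, then $Y_j$ is a sum of $r$ independent signs, and $e^{Y_j^2/4r}$ has conditional mean at most $\sqrt2$. Otherwise $e^{Y_j^2/4r}\le e^{r/4}$. Hence $\mathbb E\,e^{Y_j^2/4r}\le\sqrt2+1\le e$, and

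$$\Pr\big[\|Y\|^2\ge16r^2\ell\big]\le e^{N-4r\ell}=e^{-3N}.$$

There are at most $e^N$ choices of keys and signs. So with probability $1-o(1)$, all of them have $\|Y\|<4r\sqrt\ell$. This implies (b). ∎

Let $\theta=\sqrt\ell/(20N)$. Let $\mathcal P_s$ be the law of a matrix $A\in\{\pm1\}^{N\times N}$ with independent entries and mean $\theta\,x(s)x(s)^\top$. Let $\mathcal U$ be the uniform law. With $\tanh\beta=\theta$, the likelihood ratio is

$$\Lambda_A(s)=\frac{\mathcal P_s(A)}{\mathcal U(A)}=\frac{\exp\big(\beta\,x(s)^\top Ax(s)\big)}{(\cosh\beta)^{N^2}} .$$

Note that $\theta\le\beta\le\sqrt k/(10N)$. Call $A$ *typical* if $\|A\|\le(C_0+1)\sqrt N$ and $\Lambda_A(s)\le e^{k/4}$ for every $s$.

A *lock with key $s^*$* consists of $m$ independent samples $A_1,\dots,A_m$ from $\mathcal P_{s^*}$. Write $B_i=A_i/(\theta N)$ and $\bar B=\frac1m\sum_iB_i$. The lock is *sound* if all $A_i$ are typical and

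$$x(s^*)^\top\bar Bx(s^*)\ge\tfrac78N,\qquad x(s)^\top\bar Bx(s)\le\tfrac38N\quad\text{for all }s\ne s^*.\tag{2}$$

**Lemma 4.2.** A lock is sound with probability $1-e^{-\Omega(N)}$.

*Proof.* Let $E_i=A_i-\mathbb EA_i$. Since $\|\mathbb EA_i\|=\theta N\le\sqrt N$, Fact 2.4 gives the norm bounds. By Hoeffding's inequality and a union bound, except with probability $O(e^{-k})$, every codeword $x=x(s)$ satisfies

$$x^\top E_ix\le2N\sqrt k\ \text{ for all }i,\qquad \Big|\sum_ix^\top E_ix\Big|\le2N\sqrt{mk}.$$

The first bound gives $\ln\Lambda_{A_i}(s)\le\beta(\theta N^2+2N\sqrt k)\le k/4$. The second shows that $x^\top\bar Bx$ is within $40N/\sqrt m\le N/8$ of $\langle x,x(s^*)\rangle^2/N$. Lemma 4.1(a) now gives (2). ∎

### 4.2 What One Party Can Reveal

We show that a single matrix is extremely unlikely to favor any fixed set of keys. The exponent of this probability is of order $N^2$, although a key has only $O(N)$ bits.

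For a distribution $\nu$ on keys, let $\Sigma_\nu=\mathbb E_{s\sim\nu}\,x(s)x(s)^\top$. Call $\nu$ *spread* if $\nu(s)\le e^{-k/2}$ for all $s$.

**Lemma 4.3.** If $\nu$ is spread, then $\Sigma_\nu=\Sigma'_\nu+\Sigma''_\nu$, where $\|\Sigma'_\nu\|_F^2\le10rN$ and $\Sigma''_\nu$ is positive semidefinite with trace at most $65\ell$.

*Proof.* The matrix $\Sigma_\nu$ is positive semidefinite with trace $N$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $10r$, and put $\Sigma''_\nu=\Pi\Sigma_\nu$. The bound on $\Sigma'_\nu$ follows.

The rank of $\Pi$ is at most $\ell/10$. So the unit sphere of its range has a $\frac12$-net of size at most $5^{\ell/10}$. Applying Lemma 4.1(b) to the net, all but $r5^{\ell/10}$ keys satisfy $\|\Pi x(s)\|\le8\sqrt\ell$. Therefore

$$\operatorname{tr}\Sigma''_\nu=\mathbb E_\nu\|\Pi x(s)\|^2\le64\ell+Nr\,5^{\ell/10}2^{-\ell/2}\le65\ell.\qquad∎$$

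For a set $Z$ of keys, let $F_Z(A)=e^{-k}\sum_{s\in Z}\Lambda_A(s)$.

**Lemma 4.4.** If the constant $r$ is large enough, there is a constant $\xi>0$ such that for every $Z$,

$$\Pr_{A\sim\mathcal U}\Big[A\text{ is typical and }F_Z(A)>\tfrac12e^{\gamma k}e^{-k}|Z|+e^{-k/4}\Big]\le e^{-2\xi N^2}.$$

*Proof.* Let $\mathrm{Ent}$ denote Shannon entropy in nats. By the Gibbs variational principle,

$$\ln\sum_{s\in Z}\Lambda_A(s)=\max_{\nu\text{ on }Z}\big\{\beta\langle A,\Sigma_\nu\rangle+\mathrm{Ent}(\nu)\big\}-N^2\ln\cosh\beta,$$

and the maximizer is $\nu(s)=\Lambda_A(s)/(e^kF_Z(A))$. On the event in the lemma, this maximizer is spread. We may therefore assume that some spread distribution on $Z$ exists. Define

$$g(A)=\sup_{\nu\text{ spread on }Z}\big\{\beta\langle A,\Sigma'_\nu\rangle+\mathrm{Ent}(\nu)\big\}-N^2\ln\cosh\beta .$$

This function is convex, with Lipschitz constant at most $\beta\sqrt{10rN}\le1$. If $\|A\|\le(C_0+1)\sqrt N$ and $\nu$ is spread, then

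$$\beta|\langle A,\Sigma''_\nu\rangle|\le65\beta\ell\|A\|=O(k/\sqrt r),$$

with an absolute hidden constant. Choose $r$ so that this is at most $\gamma k/8$.

Each $\Lambda_A(s)$ has mean 1 under $\mathcal U$. By Markov's inequality and Fact 2.4, with probability above $1/2$ we have both $\sum_{s\in Z}\Lambda_A(s)\le4|Z|$ and the norm bound. So the median of $g$ is at most $\ln(4|Z|)+\gamma k/8$.

On the event in the lemma, $g(A)\ge\ln(|Z|/2)+7\gamma k/8$. This exceeds the median by at least $\gamma k/2$. Fact 2.5 bounds the probability by $4e^{-\gamma^2k^2/64}$, and $k=\Theta(N)$. ∎

### 4.3 Unlimited Interaction

We first describe abstractly how an observer's knowledge of one lock can evolve.

A *belief* is a tuple $h=(h_1,\dots,h_m)$ of probability densities with respect to $\mathcal U$, each bounded by $e^{\xi N^2}$. A *step* chooses one index $i$ and replaces $h_i$ by a random density with mean $h_i$. The new density takes countably many values and obeys the same bound. For a belief $h$, put

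$$L_i(s)=\mathbb E_{A\sim\mathcal U}\big[h_i(A)\,\mathbf 1\{A\text{ typical}\}\,\Lambda_A(s)\big],\qquad \varphi(h)=e^{-k}\max_s\prod_{i=1}^mL_i(s).$$

Let $V(h)$ be the supremum of the expected final value of $\varphi$, over all adaptive strategies that start at $h$ and take a bounded number of steps. Then $V\ge\varphi$. Also $V(h)\ge\mathbb E\,V(h')$ for every step from $h$ to $h'$, by monotone convergence in the bound on the number of steps.

**Lemma 4.5.** $V(1,\dots,1)\le e^{-k/10}$.

*Proof.* Fix a strategy. Each $L_i(s)$ is a martingale that starts at a value at most 1. The product $\prod_iL_i(s)$ is also a martingale, because a step changes only one factor.

Let $Z_i$ be the set of keys $s$ for which $L_i(s)$ ever exceeds $e^{\gamma k}$. Using final values, let

$$X_i=e^{-k}\,\mathbb E\sum_{s\in Z_i}L_i(s).$$

By optional stopping, $X_i$ is unchanged if each $L_i(s)$ is evaluated when it first exceeds $e^{\gamma k}$. Hence $X_i\ge e^{\gamma k}e^{-k}\,\mathbb E|Z_i|$.

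Typical matrices have $F_Z\le e^{k/4}$. So Lemma 4.4 and the bound on $h_i$ give, for every belief and every $Z$,

$$e^{-k}\sum_{s\in Z}L_i(s)\le\tfrac12e^{\gamma k}e^{-k}|Z|+e^{-k/4}+e^{k/4}e^{-\xi N^2}.$$

Apply this to the final belief with $Z=Z_i$, and take expectations. We get $X_i\le X_i/2+2e^{-k/4}$, so $X_i\le4e^{-k/4}$.

Keys outside $Z^*=\bigcup_iZ_i$ have product at most $e^{m\gamma k}=e^{k/8}$. For a key in $Z^*$, stop when the first of its factors exceeds $e^{\gamma k}$. The other factors are then at most $e^{\gamma k}$. Optional stopping for the product gives

$$e^{-k}\,\mathbb E\sum_{s\in Z^*}\prod_iL_i(s)\le e^{k/8}\sum_iX_i\le4m\,e^{-k/8}.$$

So the expected final value of $\varphi$ is at most $e^{-7k/8}+4me^{-k/8}\le e^{-k/10}$. ∎

**Theorem 4.6.** Draw $T$ independent locks with independent uniform keys, and give each of the $mT$ matrices to a different party. Consider a protocol in which changing one matrix changes the probability of any transcript prefix by a factor of at most $e^{\xi N^2}$. The probability that all matrices are typical and the protocol outputs all $T$ keys is at most $e^{-Tk/10}$.

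*Proof.* Run the protocol on independent uniform matrices instead. By the product form (1), the matrices remain independent given any prefix. The conditional density of a matrix is proportional to its party's factor. By hypothesis, it is therefore at most $e^{\xi N^2}$.

These densities form a belief $h^t$ for each lock $t$. Each message performs a step on at most one belief and leaves the others unchanged. Hence $\prod_tV(h^t)$ is a nonnegative supermartingale.

Let $\hat s_t$ be the output for lock $t$, and let $L^t_i$ refer to the final belief $h^t$. By a change of measure, the probability in the theorem equals

$$\mathbb E\prod_t\Big(e^{-k}\prod_iL^t_i(\hat s_t)\Big)\le\mathbb E\prod_tV(h^t)\le V(1,\dots,1)^T .$$

Lemma 4.5 completes the proof. ∎

## 5 $\varepsilon$-LEDP Lower Bound for Locally Optimal Cuts

We build a quadratic potential whose approximate local minima all display $N$ keys. We then realize it as a cut problem.

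### 5.1 Detailed Construction

**Atoms.** In the circuit of Lemma 4.1, treat each input as a gate with no incoming wires, and pass each output through an identity gate. Let $\Gamma$ be the number of gates. An *atom* is a gate together with values for its wires that are consistent with that gate. Two atoms *conflict* if they give some wire different values.

A conflict-free set has at most $\Gamma$ atoms. It has exactly $\Gamma$ if and only if it is the set $\mathcal C(s)$ describing the evaluation on some key $s$. There are $P$ atoms, where $N\le P=O(N)$. The $j$-th output gate has two atoms, $j^+$ and $j^-$. Let $\mathcal O$ be the set of these $2N$ output atoms.

**Constants.** Fix an integer constant $b\ge\max\{20(C_0+1)\sqrt r,\ 2C_0\sqrt{P/N}\}$, and let $\kappa=160b^2$. In a sound lock, $\|B_i\|\le b$. Let $\zeta>0$ be a sufficiently small constant with $1/\zeta$ an integer, chosen after all previous constants. Constants hidden in $O(\zeta^jN)$ do not depend on $\zeta$.

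**The guide.** Draw independent uniform keys $s_1,\dots,s_N$ and a lock for each. Let $Q$ be an $N\times N$ Hadamard matrix with columns $q^1,\dots,q^N$. Draw independent uniform masks $\chi^t\in\{\pm1\}^P$. Put $y^t_p=\chi^t_p$ if $p\in\mathcal C(s_t)$, and $y^t_p=-\chi^t_p$ otherwise.

The matrix $Y$ with columns $y^t$ is a uniform sign matrix, and $H_0=YQ^\top/N$ satisfies $H_0q^t=y^t$. Round the entries of $H_0$ independently and without bias to adjacent multiples of $\zeta/\sqrt N$. The result $H$ is the *guide*.

Call the instance *good* if all locks are sound, $\|H\|\le b$ and $\|H-H_0\|\le\zeta b$. By Lemma 4.2 and Fact 2.4, this has probability at least $1/2$.

A few coordinates of $Hq^t-y^t$ and $H^\top y^t$ may be large, so we correct them. Let $R^t$ and $S^t$ be the integer vectors obtained by rounding $2(Hq^t-y^t)$ and $2\zeta H^\top y^t$ toward zero. Then

$$\big\|Hq^t-\tfrac12R^t-y^t\big\|_\infty\le\tfrac12,\qquad\big\|\zeta H^\top y^t-\tfrac12S^t\big\|_\infty\le\tfrac12.\tag{3}$$

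The $\ell_1$ norm of an integer vector is at most its squared Euclidean norm. So in a good instance,

$$\|R^t\|_1+\|S^t\|_1\le8\zeta^2b^2P.\tag{4}$$

**Variables.** There is a shared *query* $z\in\{\pm1\}^N$ and a shared *answer* $y\in\{\pm1\}^P$. Each *stage* $t\in[N]$ has its own copy of the following variables. We omit $t$ when it is clear.

| Variable | Name | Values |
|---|---|---|
| $a$, $o$ | active bit, open bit | $\{0,1\}$ |
| $c_p$, $\rho_p$, for each atom $p$ | atom bit, relay | $\{0,1\}$ |
| $\mu_p$, for $p\in\mathcal O$ | match bit | $\{0,1\}$ |
| $\tau$ | amplitude | multiples of $\zeta^{10}$ in $[0,1]$ |
| $u_{i,p}$, for $i\in[m]$ and $p\in\mathcal O$ | port of party $i$ | multiples of $\zeta^{10}$ in $[0,2]$ |

Let $v_i\in\mathbb R^N$ have coordinates $u_{i,j^+}-u_{i,j^-}$. A stage *displays* $s$ if $\{p:c_p=1\}=\mathcal C(s)$.

**The potential.** Define

$$\Phi=\sum_t\big(\Phi^{\rm lock}_t+\Phi^{\rm hard}_t+\Phi^{\rm ctl}_t\big)-\zeta^4y^\top Hz+N^4\sum_{t<t'}a_ta_{t'} .$$

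With $B_i$ denoting the matrices of lock $t$, the three parts are

$$\Phi^{\rm lock}_t=\tfrac58N\tau^2+\frac1m\sum_i\Big[\kappa\sum_j(u_{i,j^+}+u_{i,j^-}-\tau)^2-v_i^\top B_iv_i+\zeta^9\sum_{p\in\mathcal O}u_{i,p}\Big],$$

$$\Phi^{\rm hard}_t=N^4\sum_{\{p,p'\}\text{ conflict}}c_pc_{p'}+N^2\tau\Big(\Gamma-\sum_pc_p\Big)+N^2\sum_i\sum_{p\in\mathcal O}u_{i,p}(1-c_p),$$

$$\begin{aligned}\Phi^{\rm ctl}_t={}&\zeta N\,o(1-2\tau)+\zeta^2N\,a(2o-1)-\zeta^3a\big\langle q^t-\tfrac12S^t,z\big\rangle+\zeta^4a\big\langle\tfrac12R^t,y\big\rangle\\&+\zeta^5\sum_p\rho_p(2-2a-\chi^t_py_p)+\zeta^6\sum_pc_p(1-2\rho_p)\\&+\zeta^7\sum_{p\in\mathcal O}\mu_p(3-2c_p-2\rho_p)+\zeta^8\tau\Big(\tfrac78N-\sum_{p\in\mathcal O}\mu_p\Big).\end{aligned}$$

The decreasing powers of $\zeta$ pass a signal around the cycle

$$\tau\to o\to a\to z\to y\to\rho\to c\to\mu\to\tau .$$

The lock amplifies the signal again, provided that the correct key is displayed.

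### 5.2 Stability Guarantees

A *move* flips one two-valued variable, or changes a port or an amplitude by $\pm\zeta^{10}$. A state is *stable* if no move lowers $\Phi$ by more than $\zeta^{20}$. Throughout this subsection, fix a stable state of a good instance.

The coefficient of a squared port in $\Phi$ is at most $(\kappa+b)/m$. That of $\tau^2$ is at most $(\kappa+1)N$. Expanding $\Phi$ along one move, for small $\zeta$ we obtain

$$u_{i,p}>0\ \Rightarrow\ m\frac{\partial\Phi}{\partial u_{i,p}}\le\frac{\zeta^9}2,\qquad u_{i,p}<2\ \Rightarrow\ m\frac{\partial\Phi}{\partial u_{i,p}}\ge-\frac{\zeta^9}2,\tag{5}$$

$$\tau>0\ \Rightarrow\ \frac{\partial\Phi}{\partial\tau}\le\zeta^9N,\qquad\tau<1\ \Rightarrow\ \frac{\partial\Phi}{\partial\tau}\ge-\zeta^9N.\tag{6}$$

**Lemma 5.1.** At most one stage is active. In every stage:

- (a) if $\tau>0$, the stage displays some key;
- (b) if $c_p=0$, then $u_{i,p}=0$ for all $i$;
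- (c) if $\tau=0$, then all ports are zero.

*Proof.* If two active bits, or two conflicting atom bits, equal 1, then clearing one lowers $\Phi$ by $N^4-O(N^2)$. So neither happens.

If the stage displays no key, then $\Gamma-\sum_pc_p\ge1$. This gives $\partial\Phi/\partial\tau\ge N^2-O(N)$, and (6) proves (a). Similarly, $c_p=0$ gives $\partial\Phi/\partial u_{i,p}\ge N^2-O(N)$, and (5) proves (b).

For (c), multiply the first inequality of (5) by $u_{i,p}$ and sum over $p$:

$$2\kappa\sum_j(u_{i,j^+}+u_{i,j^-})^2-2v_i^\top B_iv_i+\zeta^9\sum_pu_{i,p}\le\frac{\zeta^9}2\sum_pu_{i,p}.$$

The first two terms have a nonnegative sum because $\kappa\ge b$. So all ports vanish. ∎

The next lemma shows that the amplitude responds to the total reward of the displayed key.

**Lemma 5.2.** Suppose stage $t$ displays $s$.

- If $s=s_t$, then $\partial\Phi^{\rm lock}_t/\partial\tau\le12b\zeta^9N$.
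- If $s\ne s_t$, then $\partial\Phi^{\rm lock}_t/\partial\tau\ge N\tau/4-12b\zeta^9N$.

*Proof.* Fix a party $i$ and let $x=x(s)$. Let $u\in[0,2]^N$ list the party's ports on the displayed output atoms. Its other ports are zero. Let

$$B'=\operatorname{diag}(x)\,\tfrac12(B_i+B_i^\top)\operatorname{diag}(x).$$

Then $\|B'\|\le b$ and $m\,\partial\Phi/\partial u_j=2\kappa(u_j-\tau)-2(B'u)_j+\zeta^9$.

By (5), there is a vector $\delta$ with $\|\delta\|_\infty\le\zeta^9$ such that $u-\tau\mathbf 1$ is obtained from

$$\omega=(B'u+\delta)/\kappa$$

by clipping each coordinate to $[-\tau,2-\tau]$. In particular $\|u-\tau\mathbf 1\|\le\|\omega\|$. Hence $\kappa\|\omega\|\le b(\tau\sqrt N+\|\omega\|)+\zeta^9\sqrt N$, which gives

$$\|\omega\|\le4b\max(\tau,\zeta^9)\sqrt N/\kappa .$$

Clipping affects only coordinates with $|\omega_j|>\tau$. If $\tau\ge\zeta^9$, it changes $\kappa\langle\mathbf 1,\omega\rangle$ by at most $\kappa\|\omega\|^2/\tau\le16b^2N\tau/\kappa$. Otherwise the change is at most $\kappa\sqrt N\|\omega\|\le4b\zeta^9N$. Moreover,

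$$\big|\kappa\langle\mathbf 1,\omega\rangle-\tau x^\top B_ix\big|\le b\sqrt N\|\omega\|+\zeta^9N\le4b^2N\tau/\kappa+2\zeta^9N .$$

Combining these bounds and using $\kappa=160b^2$,

$$\big|2\kappa\langle\mathbf 1,u-\tau\mathbf 1\rangle-2\tau x^\top B_ix\big|\le N\tau/4+12b\zeta^9N .$$

Averaging over $i$ shows that $\partial\Phi_t^{\rm lock}/\partial\tau$ is within this same error of $\frac54N\tau-2\tau x^\top\bar Bx$. Now apply (2). ∎

**Lemma 5.3.** If stage $t$ is active, then its relays satisfy $\rho_p=1$ exactly when $p\in\mathcal C(s_t)$.

*Proof.* In any stage, the coefficient of $\rho_p$ is

$$\zeta^5(2-2a-\chi_py_p)-2\zeta^6c_p-2\zeta^7\mu_p,$$

where the last term is present only for output atoms. The expression in parentheses is an odd integer. So a relay equals 1 exactly when its stage is active and $y_p=\chi_p$. It suffices to prove $y=y^t$.

Let $D_y$ and $D_z$ be the Hamming distances from $y$ to $y^t$ and from $z$ to $q^t$. Only stage $t$ has nonzero relays. So the coefficient of $y_p$ is within $\zeta^5$ of $-\zeta^4(Hz-\frac12R^t)_p$. By (3) and stability, $y_p\ne y^t_p$ requires $|(H(z-q^t))_p|\ge1/4$. Since $\|H(z-q^t)\|^2\le4b^2D_z$, we get

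$$D_y\le64b^2D_z .$$

The coefficient of $z_j$ is $-\zeta^3(q^t-\frac12S^t+\zeta H^\top y)_j$. By (3) and stability, $z_j\ne q^t_j$ requires $\zeta|(H^\top(y-y^t))_j|\ge1/4$. Thus

$$D_z\le64\zeta^2b^2D_y .$$

For small $\zeta$, the two inequalities force $D_y=D_z=0$. ∎

**Theorem 5.4.** In every stable state of a good instance, each stage $t$ displays $s_t$.

*Proof.* We first show that an open stage displays its key. The coefficient of $o$ is $\zeta N(1-2\tau)+2\zeta^2Na$. So $o=1$ implies $\tau\ge1/3$, and $\tau=1$ implies $o=1$. By Lemma 5.1(a), an open stage displays some key. If that key were wrong, Lemma 5.2 would give $\partial\Phi/\partial\tau\ge N/12-O(\zeta N)$, contradicting (6).

When no other stage is active, the coefficient of $a$ is $\zeta^2N(2o-1)+O(\zeta^3N)$, by (4). Hence an active stage has $o=0$. Also, if no stage is active, then all stages are open and we are done.

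Suppose, then, that stage $t$ is active. Its relays mark $\mathcal C(s_t)$ by Lemma 5.3. The coefficient of $\mu_p$ is $\zeta^7(3-2c_p-2\rho_p)-\zeta^8\tau$, so $\mu_p=c_p\rho_p$. We claim that the stage displays $s_t$.

*Case $\tau>0$.* The stage displays some key $s$. If $s\ne s_t$, then $\sum_p\mu_p\le3N/4$ by Lemma 4.1(a). Since $o=0$, Lemma 5.2 gives $\partial\Phi/\partial\tau\ge\zeta^8N/8-12b\zeta^9N$. This contradicts (6).

*Case $\tau=0$.* All ports vanish. For $p\notin\mathcal C(s_t)$, the coefficient of $c_p$ is at least $\zeta^6$, so $c_p=0$. An atom $p\in\mathcal C(s_t)$ then conflicts with no selected atom. Its coefficient is at most $-\zeta^6$, so $c_p=1$.

This proves the claim, and so $\sum_p\mu_p=N$. Lemma 5.2 now gives

$$\partial\Phi/\partial\tau\le12b\zeta^9N-\zeta^8N/8<-\zeta^9N .$$

By (6), $\tau=1$. Then $o=1$, which is impossible for an active stage. ∎

### 5.3 From the Potential to a Graph

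Represent each port and amplitude as $\zeta^{10}$ times a sum of constantly many bits. Write each bit as $(1+X)/2$ for a sign $X$. The variables $y$ and $z$ are already signs. Every move can be made by flipping one sign. Using $X^2=1$, we obtain a multilinear polynomial

$$\Phi(X)=\text{const}+\sum_{u<v}J_{uv}X_uX_v+\sum_uJ_uX_u$$

in $O(N^2)$ signs.

Say that two signs *interact* if their variables are multiplied in the formula for $\Phi$, whatever the value of the coefficient. Each sign interacts with $O(N)$ others.

Each coordinate of $v_i$ is a linear form in the signs, with no constant term. So a lock matrix affects, apart from the additive constant, only coefficients $J_{uv}$ between port signs of its own party. Likewise, with the corrections held fixed, $H$ affects only coefficients between $y$ and $z$.

We next remove the negative and linear coefficients. Let $\alpha_1=\zeta^{20}/6$. Choose $M_1\ll M_2\ll M_3$ to be sufficiently large fixed powers of $N$, with $M_1\ge|J_{uv}|$ for all instances with $\|H\|\le b$ that satisfy (4).

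Replace each sign by two nodes with sides $\sigma_u,\sigma'_u$. Put $X_u=(\sigma_u-\sigma'_u)/2$ and $E_u=(\sigma_u+\sigma'_u)/2$, and define

$$\Psi=\Phi(X)+M_1\sum_{u<v\text{ interacting}}E_uE_v+\sum_u\big[M_2E_u(E_u-1)+2\alpha_1E_u\big].$$

The quadratic coefficients of $\Psi$ in the node variables are $(M_1\pm J_{uv})/4$ and $M_2/2$. They are nonnegative, and we use them as edge weights.

Finally, add a path with nodes $0,\dots,n'$, where $n'$ is twice the number of nodes so far. Give edge $\{j-1,j\}$ weight $(n'-j+1)M_3$. If a node has linear coefficient $h$ in $\Psi$, join it by weight $|h|$ to a path node of its own. Use an even path node if $h>0$ and an odd one otherwise.

**Lemma 5.5.** Take an $(\alpha_1/2)$-locally optimal cut of this graph, negated if necessary so that path node 0 has side $+1$. Then $X$ is a sign vector, and it represents a stable state.

*Proof.* If path edge $\{j-1,j\}$ were uncut, node $j$ would have gain at least $M_3/2$. So the path alternates, and its attachments reproduce the linear terms of $\Psi$. Switching a node lowers $\sum w_{uv}\sigma_u\sigma_v$ by twice its gain. Hence no single switch lowers $\Psi$ by more than $\alpha_1$.

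If $E_u=-1$, switching either of its nodes lowers $\Psi$ by at least $M_2$. So all $E_u\ge0$.

If $E_u=1$, then $X_u=0$, and one switch can reach either $X_u=1$ or $X_u=-1$. By multilinearity, one of these does not increase $\Phi(X)$. It lowers the remaining terms by at least $2\alpha_1$. So all $E_u=0$.

Now any $X_u$ can be moved to 0, with $E_u=1$, by one switch. This changes $\Psi$ by $2\alpha_1$ plus half the change in $\Phi$ caused by flipping $X_u$. So that flip lowers $\Phi$ by at most $6\alpha_1=\zeta^{20}$. ∎

### 5.4 Proof of Theorem 3.1

The graph has $O(N^2)$ nodes, degrees $O(N)$ and weights $\mathrm{poly}(N)$. Choose $N=\Theta(d)$ so that the degrees are at most $d$, and add isolated nodes to reach $n$.

The entries of $B_i$ are $\pm20\sqrt r/\sqrt N$, and those of $H$ are multiples of $\zeta/\sqrt N$. So for some integer constant $D_0$, all weights are multiples of $1/(D_0\sqrt N)$. Multiply them by

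$$\lambda=\lfloor c_1/\varepsilon\rfloor D_0\sqrt N,$$

where $c_1>0$ is a small constant and $\varepsilon\le\varepsilon_0:=c_1$. The weights are now integers.

By Theorem 5.4 and Lemma 5.5, a fixed decoding rule recovers all the keys from any $\alpha$-locally optimal cut of a good instance, where

$$\alpha=\lambda\alpha_1/2=\Omega(\sqrt d/\varepsilon).$$

Replacing one lock matrix changes the weights by $O(\lambda N^{3/2})$ in $\ell_1$ distance. The same holds for replacing $H$ by 0 while keeping the corrections, because

$$\|H\|_1\le\sqrt{PN}\,\|H\|_F=O(N^{3/2}).$$

We have $\varepsilon\lambda N^{3/2}=O(c_1N^2)$. Choose $c_1$ so that group privacy gives a factor of at most $e^{\xi N^2}$ for the first replacement and at most $e^{Nk/40}$ for the second.

The number of integer vectors in dimension $P+N$ with $\ell_1$ norm at most $j$ is at most $\binom{2(P+N)+j}{j}$. So for small $\zeta$, at most $e^{Nk/40}$ families $\mathcal R=(R^t,S^t)_t$ satisfy (4).

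Fix the masks, which are independent of the keys and locks. For a fixed family $\mathcal R$, let $G_{\mathcal R}$ be the graph built from the random locks, the corrections $\mathcal R$, and $H=0$. In $G_{\mathcal R}$, the nodes representing one party's ports see only that party's matrix. The weights of all other nodes are fixed. Theorem 4.6 therefore applies with $T=N$.

By group privacy and a union bound over $\mathcal R$,

$$\begin{aligned}&\Pr[\text{the instance is good and the output decodes to all keys}]\\&\quad\le e^{Nk/40}\sum_{\mathcal R}\Pr[\text{all matrices are typical and the output on }G_{\mathcal R}\text{ decodes to all keys}]\\&\quad\le e^{Nk/40}\cdot e^{Nk/40}\cdot e^{-Nk/10}=e^{-Nk/20}.\end{aligned}$$

Now average over the masks. The instance is good with probability at least $1/2$. So on some good instance, the protocol finds an $\alpha$-locally optimal cut with probability at most $2e^{-Nk/20}=e^{-\Omega(d^2)}$. ∎

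## 6 General Utility for Locally Adjustable Algorithms

Each node maintains a public estimate of its weights. The algorithm's counts are computed from this estimate. The node only signals when the estimate needs to be corrected.

### 6.1 Detailed Algorithm

For a large constant $C_1$, set

$$\alpha=\frac{C_1\sqrt d\,\ln^{3/2}(nK)}\varepsilon,\quad L=\frac{20\ln n}\varepsilon,\quad D=2dL,\quad\eta=\frac\varepsilon{30},\quad\varepsilon'=\frac\eta{4\sqrt{d\ln n}} .$$

Each node $v$ proceeds as follows.

1. **Coarse estimate.** It publishes every weight with independent $\mathrm{Geom}(\varepsilon/4)$ noise. Let $\hat w_v$ keep the published values above $L$ and set the rest to zero.
2. **Dummy edges.** It draws a secret vector $\Delta$ with independent coordinates. Each is drawn from $\mathrm{Geom}(\eta)$ with probability $n^{-4}$, and is zero otherwise.
3. **Public model.** It maintains a public distribution $(\nu^+,\nu^-)$ on $2n$ coordinates, initially uniform. Its estimate is $\tilde w_v=\hat w_v+D(\nu^+-\nu^-)$.
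4. **Tests.** Given a query $q$, it tests the signs $\iota=+1$ and $\iota=-1$ in turn. A test computes
$$W=\exp\big(\varepsilon'(\iota\langle w_v+\Delta-\tilde w_v,q\rangle-3\alpha/4)\big).$$
Let $S$ be the sum of these values since the last alarm, including the current one. The node publicly raises an *alarm* with probability $W/(1+S)$.
5. **Update.** After an alarm, multiply each $\nu_u^\pm$ by $\exp(\pm\iota\alpha q_u/(2D))$, normalize, and repeat Step 4. If neither sign raises an alarm, use $\langle\tilde w_v,q\rangle$ as the count.

After $d$ alarms, the node stops testing and uses its last estimate for all counts. An *epoch* is a maximal run of tests ending with an alarm or with the end of the protocol. Each node has at most $d$ epochs.

### 6.2 LEDP Guarantees

The dummy edges turn a bound on the curvature of a log-likelihood into a bound on its slope.

**Lemma 6.1.** Let $0<\eta\le1$ and $0<p\le e^{-4}$. Let $g:\mathbb R\to(0,1]$ satisfy $(\ln g)''\ge-\varrho$, where $\varrho=\eta^2/(2\ln(1/p))$. Put

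$$h(x)=\mathbb E_{\Delta\sim\mathrm{Geom}(\eta)}\,g(x+\Delta),\qquad\psi=(1-p)g+ph .$$

Then $\psi(x\pm1)\ge(1-5\eta)\psi(x)$ for every $x$.

*Proof.* Let $\lambda=|(\ln g)'(x)|$. We have

$$h(x\pm1)\ge(1-\eta)h(x),\qquad g(x\pm1)\ge(1-\lambda-\eta)g(x).$$

This proves the lemma if $\lambda\le4\eta$.

Otherwise, let $j=\lceil\ln(1/p)/\eta\rceil$, so that $\varrho j\le\eta$. With probability at least $e^{-\eta j}/4$, the shift $\Delta$ points in the direction in which $g$ increases at $x$ and has length in $[j,2j]$. For such a shift, $g(x+\Delta)\ge g(x)e^{(\lambda-\eta)j}$. Writing $y=\lambda/\eta>4$,

$$h(x)\ge\tfrac14g(x)e^{\lambda j/2}\ge\tfrac14g(x)p^{-y/2}\ge\frac{e^y}{4p}\,g(x)\ge\frac yp\,g(x).$$

So $\lambda g(x)\le\eta ph(x)$. It follows that $\psi(x)-\psi(x\pm1)\le2\eta\psi(x)$. ∎

**Lemma 6.2.** The protocol is $\varepsilon$-LEDP on all graphs.

*Proof.* Fix a transcript, which determines all queries and estimates. Within an epoch, let $S_j=W_1+\dots+W_j$. The conditional probabilities of a node's messages telescope. Their product is

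$$\frac1{1+S_j}\ \text{ for }j\text{ tests without an alarm},\qquad\frac{W_j}{(1+S_{j-1})(1+S_j)}\ \text{ for an alarm at test }j .$$

As a function of one coordinate of $w_v+\Delta$, each $\ln W_j$ is affine with slope in $[-\varepsilon',\varepsilon']$. The second derivative of $\ln(1+S_j)$ is a variance of numbers in this interval, so it is at most $\varepsilon'^2$. The product $g$ over all epochs therefore satisfies

$$(\ln g)''\ge-2d\varepsilon'^2=-\eta^2/(8\ln n).$$

Apply Lemma 6.1 with $p=n^{-4}$, and average over the other coordinates of $\Delta$. Since $1-5\eta\ge e^{-\varepsilon/4}$, a unit change in one weight changes the likelihood of the node's tests by a factor of at most $e^{\varepsilon/4}$. Step 1 contributes another factor $e^{\varepsilon/4}$. An edge has two endpoints, so (1) gives the lemma. ∎

### 6.3 Approximation Guarantees

*Proof of Theorem 3.3.* Except with probability $2n^{-3}+n^{-2}$, all noises in Step 1 have magnitude at most $L$, and all dummy vectors are zero. Condition on this event. Then $\|w_v-\hat w_v\|_1\le D$ for every $v$.

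Call $\iota\langle w_v-\tilde w_v,q\rangle$ the *error* of a test. A test with error below $\alpha/2$ raises an alarm with probability at most $W\le e^{-\varepsilon'\alpha/4}$.

An epoch can equivalently be run by drawing one uniform $U\in[0,1]$ and staying silent as long as $U<1/(1+S)$. So it misses an error above $\alpha$ only if $U<e^{-\varepsilon'\alpha/4}$.

Each node performs at most $2(K+d)$ tests, and $\varepsilon'\alpha/4\ge C_1\ln(nK)/480$. For large $C_1$, with probability at least $1-n^{-3}$, neither kind of mistake occurs at any node.

It remains to bound the number of alarms. Write $w_v-\hat w_v=D(\nu_*^+-\nu_*^-)$ for a distribution $\nu_*$. Initially $\mathrm{KL}(\nu_*\|\nu)\le\ln(2n)$. By Hoeffding's lemma, an update after an error of at least $\alpha/2$ lowers this divergence by at least

$$\Big(\frac\alpha{2D}\Big)^2-\frac12\Big(\frac\alpha{2D}\Big)^2=\frac{\alpha^2}{8D^2}.$$

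So there are at most $8D^2\ln(2n)/\alpha^2<d$ alarms. No node stops testing, and every count is accurate to $\alpha$. The total failure probability is at most $1/n$. Privacy is Lemma 6.2. ∎

*Proof of Corollary 3.4.* Use $K=n^2$. After Step 1, the curator computes a maximum cut for the public weights $(\hat w_{uv})_{u<v}$. Its true weight is within $2nD$ of the maximum.

In each phase, all nodes estimate their gains. The first node whose estimate exceeds $2\alpha$ switches sides. Each switch increases the true cut by more than $\alpha$, so there are at most $2nD/\alpha<n^2$ switches. When no estimate exceeds $2\alpha$, every true gain is at most $3\alpha$. ∎

The initial maximum cut serves only to remove the dependence on the weights. If they are polynomially bounded, any starting cut gives the same error with polynomially many phases.
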